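# Relaxation thresholds of a regularization algorithm for monotone and strictly pseudocontractive mappings of gradient type

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm of Cho, Latif and Qin finds a fixed point of a strict pseudocontraction $T$ that is also a zero of $A+B$, where $A$ is inverse $\kappa$-strongly monotone and $B$ is maximal monotone. We ask how far its outer relaxation can replace its inner relaxation and the usual bound on the step size $h$. The answer depends on which of $I-T$, $A$ and $B$ come from convex functions. In seven of the eight cases we determine the region of strong convergence up to its boundary, allowing slowly varying parameters, summable errors and a Meir-Keeler regularizer. In the eighth case, where the assumption is made on $I-T$ and $B$ only, the region predicted by linear mappings is correct precisely for $h\le(2+2/\sqrt3)\kappa$. For every larger step it contains parameters with nonlinear periodic orbits.

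**Keywords:** Monotone mapping, strict pseudocontraction, relaxation, viscosity approximation, periodic orbit.

**2020 MSC:** 47H05, 47H09, 47J25.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $Proj_C$ is the metric projection onto $C$. A mapping $S:C\to C$ is a Meir-Keeler contraction if for every $\epsilon>0$ there is $\eta>0$ such that $\|x-y\|<\epsilon+\eta$ implies $\|Sx-Sy\|<\epsilon$. A mapping $A:C\to H$ is inverse $\kappa$-strongly monotone, where $\kappa>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2,\quad\forall x,y\in C,$$
that is, if $I-2\kappa A$ is nonexpansive. For $\lambda\in[0,1)$, a mapping $T:C\to C$ is $\lambda$-strictly pseudocontractive if $I-T$ is inverse $\frac{1-\lambda}2$-strongly monotone.

Let $S,A,T$ be as above, let $B$ be maximal monotone on $H$, and suppose that $\Omega=Fix(T)\cap(A+B)^{-1}(0)$ is nonempty. Cho, Latif and Qin [5] studied the process
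$$\begin{cases}z_n=\alpha_nSx_n+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tx_n\big),\\ y_n\in C,\quad\|y_n-(I+h_nB)^{-1}(z_n-h_nAz_n)\|\le\mu_n,\\ x_{n+1}=(1-\gamma_n)x_n+\gamma_ny_n,\end{cases}\tag{1.1}$$
where $x_0\in C$, $\alpha_n\in[0,1]$, $\beta_n\in[0,1)$, $h_n>0$ and $\gamma_n\in(0,1]$. We use the normalized parameters
$$\pi_n=(\sigma_n,\tau_n,\gamma_n),\qquad\sigma_n=\frac{1-\beta_n}{1-\lambda},\qquad\tau_n=\frac{h_n}{2\kappa}.$$

It is assumed in [5] that $\sigma_n\le1$ and $\tau_n<1$, so every stage is nonexpansive before the outer relaxation $\gamma_n$ is applied. Is the inner relaxation $\beta_n$ then really needed? More generally, which $\sigma$ and $\tau$ can a given $\gamma$ compensate for?

The closest earlier results are the composition rules for conically averaged mappings of Bartz, Dao and Phan [2] and Giselsson and Moursi [6]. Cegielski [4] showed that the two-factor constant is optimal. These rules make the unregularized iteration averaged when $\sigma\tau<1$ and $\sigma+\tau+\gamma<2+\sigma\tau\gamma$. This forces $\sigma+\tau<2$, which excludes $\beta=0$ whenever $\lambda\ge1/2$. Convex potentials have been exploited in the Lyapunov analysis of forward-backward dynamics [1], and they enlarge the parameter range of Douglas-Rachford splitting; see [13] and the references therein.

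We call $A$ *potential* if it is the restriction of the gradient of a convex function on $H$, this gradient being $1/\kappa$-Lipschitz. We call $T$ potential if the same holds for $I-T$ with constant $2/(1-\lambda)$, and $B$ potential if it is a convex subdifferential. For $P\subset\{T,A,B\}$, let $\mathcal R_P$ consist of the points $(\sigma,\tau,\gamma)\in(0,\infty)^2\times(0,1]$ that satisfy
$$\sigma\tau<1,\qquad\sigma\gamma<1,\qquad\tau\gamma<1\tag{1.2}$$
and the following additional inequality.

| $P$ | Additional inequality |
|---|---|
| $\emptyset$ | $\sigma+\tau+\gamma<2+\sigma\tau\gamma$ |
| $\{T\}$ | $\tau+\gamma<2$ |
| $\{A\}$ | $\sigma+\gamma<2$ |
| $\{B\}$ | $\sigma\tau+\sigma\gamma+\tau\gamma<1+2\sigma\tau\gamma$ |
| two or three members | none |

The first row is the known region. In this article, we show that (1.1) converges strongly when the members of $P$ are potential and $\pi_n$ varies slowly in a compact subset of $\mathcal R_P$, and that no defining inequality can be strictly reversed. There is one exception. For $P=\{T,B\}$, the convergence statement requires
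$$\tau\le\tau_*:=1+\frac1{\sqrt3},$$
and it fails for every larger $\tau$. We do not determine the exact region for this $P$ when $\tau>\tau_*$, and we do not treat boundary points. The range $h<2\kappa$ used in [5] is covered in all eight cases.

The proof uses the multipliers of Zames and Falb [16] and Willems and Brockett [15], and a continuation argument modelled on Megretski and Rantzer [11]. See [10] for their use in optimization. Periodic orbits that escape linear analysis are known in control theory [8] and for the heavy-ball method [7], where projections onto convex hulls are also used to build them.

We need the following lemmas.

**Lemma 1.1** ([12, 14]). *A Meir-Keeler contraction $S$ on $C$ is nonexpansive and has a unique fixed point. For every $\delta>0$ there is $Q<1$ such that $\|Sx-Sy\|\le Q\|x-y\|$ whenever $\|x-y\|\ge\delta$.*

**Lemma 1.2** ([9]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

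**Lemma 1.3** ([3]). *(a) The graph of a maximal monotone operator $B$ is sequentially weak-strong closed. Its resolvents $J_h=(I+hB)^{-1}$ are firmly nonexpansive, and $\|J_hx-J_{h'}x\|\le|1-h'/h|\,\|x-J_hx\|$.*

*(b) If $f$ is convex on $H$ and $F=\nabla f$ is $1/\kappa$-Lipschitz, then*
$$f(y)\ge f(x)+\langle Fx,y-x\rangle+\tfrac\kappa2\|Fx-Fy\|^2,\quad\forall x,y\in H.$$

If $F$ is inverse $\kappa$-strongly monotone, the set of pairs $(w,u)=(x-\kappa Fx,Fx)$ is monotone. In case (b), summation shows that it is cyclically monotone: $\sum_j\langle u_j,w_j-w_{j+1}\rangle\ge0$ along every finite cycle.

We number $T,A,B$ as $1,2,3$, and put $(\theta_1,\theta_2,\theta_3)=(\sigma,\tau,\frac12)$, $a_i=1/\theta_i-1$ and $c=1-\gamma$. For $u\in\mathbb C^3$, and likewise for $u\in H^3$, let
$$d=u_1+u_2+u_3,\qquad E(u)=E_\pi(u)=\sum_{i=1}^3a_i|u_i|^2+c|d|^2.$$

**Lemma 1.4.** *A point $\pi$ belongs to $\mathcal R_P$ if and only if $E$ is positive definite on the plane $d=0$, on each coordinate axis, and on $L_P=\{u:u_i=0\text{ for }i\in P\}$. If the additional inequality is strictly reversed, then $E$ is negative at some real point of $L_P$.*

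*Proof.* On the plane, $E=|u_1|^2/\sigma+2\operatorname{Re}(\bar u_1u_2)+|u_2|^2/\tau$. On the $i$th axis, $E=(1/\theta_i-\gamma)|u_i|^2$. This gives (1.2). For the first four rows of the table, the determinant of $E$ on $L_P$ is, respectively,
$$\frac{2+\sigma\tau\gamma-\sigma-\tau-\gamma}{\sigma\tau},\quad\frac{2-\tau-\gamma}\tau,\quad\frac{2-\sigma-\gamma}\sigma,\quad\frac{1+2\sigma\tau\gamma-\sigma\tau-\sigma\gamma-\tau\gamma}{\sigma\tau}.$$
Under (1.2), $E$ is positive definite on a hyperplane of $L_P$, so the sign of the determinant decides. A negative determinant always gives a negative value. □

In particular, $\mathcal R_P$ is stable under decreasing $\sigma$ and $\tau$.

A *multiplier* is a function on the unit circle of the form
$$\psi(\zeta)=1+\sum_{k\ne0}m_k(1-\zeta^k),\qquad m_k\ge0,\qquad\sum_k|k|m_k<\infty.$$
It is *symmetric* if $m_k=m_{-k}$. For $|\zeta|=1$, $\zeta\ne1$ and $u\in\mathbb C^3$, set
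$$\nu=\frac{1-\zeta}\gamma,\quad\omega=1-\nu,\quad\xi_1=\frac d\nu,\quad\xi_{i+1}=\xi_i-u_i,\quad q_i=2\bar u_i\Big(\xi_i-\frac{u_i}{2\theta_i}\Big).$$

**Lemma 1.5.** *Let $\pi\in\mathcal R_P$, with $\tau\le\tau_*$ if $P=\{T,B\}$. There are $\epsilon>0$ and multipliers $\psi_1,\psi_2,\psi_3$, with $\psi_i$ symmetric for $i\notin P$, such that*
$$\Phi:=-\operatorname{Re}\sum_i\psi_iq_i\ge\epsilon\sum_i|u_i|^2\quad\text{for all }\zeta\text{ and }u.\tag{1.3}$$

*Proof.* We have $2\operatorname{Re}\nu=\gamma|\nu|^2$. Hence $|\omega|^2=1+c|\nu|^2\ge1$ is a symmetric multiplier. Also,
$$\xi_4=\omega\xi_1,\qquad\operatorname{Re}q_i=|\xi_i|^2-|\xi_{i+1}|^2-a_i|u_i|^2.$$
Fix $i$. Put $v_j=\omega u_j$ for $j<i$ and $v_j=u_j$ for $j\ge i$, so that $\delta:=\sum_jv_j=\nu\xi_i$. Telescoping gives
$$-\operatorname{Re}\Big(|\omega|^2\sum_{j<i}q_j+\sum_{j\ge i}q_j\Big)=E(v).\tag{1.4}$$
Moreover,
$$\operatorname{Re}(\nu q_i)\le2\operatorname{Re}(\bar u_i\delta),\qquad\operatorname{Re}(\bar\nu q_i)\le-2\operatorname{Re}(\bar u_i\delta)+2\gamma\theta_i|\delta|^2.\tag{1.5}$$
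The first inequality uses $\operatorname{Re}\nu\ge0$. The second uses $\bar\nu=\gamma|\nu|^2-\nu$ and $2\operatorname{Re}(\bar u_i\xi_i)-|u_i|^2/(2\theta_i)\le2\theta_i|\xi_i|^2$.

Case 1. $P$ has at most one member.

If $P=\emptyset$, take all multipliers equal to $1$. Let $P=\{i\}$, and let $j,l$ be the other indices. Use $|\omega|^2$ for indices below $i$ and $1$ for indices above $i$. By Lemma 1.4, $a_j+a_l>0$, and the three numbers
$$s=a_i,\qquad t=\frac{a_ja_l}{a_j+a_l},\qquad c$$
have positive pairwise sums. We have
$$E(v)=\frac{|a_jv_j-a_lv_l|^2}{a_j+a_l}+\Big[s|v_i|^2+t|\delta-v_i|^2+c|\delta|^2\Big].$$
If $s,t\ge0$, take $\psi_i=1$. If $t<0$, take $\psi_i=1-t\nu$. If $s<0$, take $\psi_i=1-s\bar\nu$. In the last two situations, (1.4) and (1.5) bound $\Phi$ from below by the same expression with the bracket replaced by, respectively,
$$(s+t)|v_i|^2+(t+c)|\delta|^2,\qquad(s+t)|\delta-v_i|^2+\frac{(s+c)(1-s)}{1+s}|\delta|^2.$$
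Each of the three resulting forms is positive definite in $v$, and $|v_j|\ge|u_j|$ for all $j$.

Now let $P$ have at least two members. Case 1 applies if $T\in P$ and $\tau+\gamma<2$, or if $A\in P$ and $\sigma+\gamma<2$. By (1.2), only the next two cases remain.

Case 2. $P=\{A,B\}$ and $\sigma>1$.

Put $b=-a_1\in(0,c)$, $r=u_2+u_3$ and $m=u_3-br$. Then
$$a_2|u_2|^2+|u_3|^2-b|r|^2=\Big(\frac1\tau-\sigma\Big)|u_2|^2+\frac{|m|^2}{1-b}\ge0.$$
Consequently $\operatorname{Re}(q_2+q_3)\le|\xi_2|^2-b|r|^2$. With $i=2$ in (1.4), we also have
$$\operatorname{Re}(\nu q_3)=2\operatorname{Re}(\bar u_3\delta)-2\operatorname{Re}(\bar m\nu r)-b\gamma|\nu r|^2.$$
Choose $k\in(b(c-b),c-b)$, and take $\psi_1=|\omega|^2$ and $\psi_2=\psi_3=1+b\nu+k|\nu|^2$. Then
$$\Phi\ge\Big(\frac1\tau-\sigma\Big)|u_2|^2+(c-b-k)|\delta|^2+\frac{|m|^2}{1-b}+2b\operatorname{Re}(\bar m\nu r)+(b^2\gamma+kb)|\nu r|^2.$$
Since $b^2\gamma+kb>b^2(1-b)$, the last three terms dominate a positive multiple of $|m|^2$. The variables $u_2,\delta,m$ are linear coordinates for $v$, so (1.3) follows.

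Case 3. $P=\{T,B\}$, $1<\tau\le\tau_*$ and $\tau+\gamma\ge2$.

Put $b=-a_2=1-1/\tau\in(0,c)$. The bound $\tau\le\tau_*$ means $2b^2+2b\le1$. Let
$$\phi_1=1+b\nu,\qquad\phi_3=1-b+b/\omega.$$
Since $\phi_3q_3=q_3+2b\bar u_3d$, relations (1.4) and (1.5) with $i=1$ give
$$-\operatorname{Re}(\phi_1q_1+q_2+\phi_3q_3)\ge E(u_1,-u_1-u_3,u_3)+(c-b)|d|^2.$$
The right side is positive definite, but $\phi_3$ is not a multiplier. We correct this with the common factor
$$\chi=\Lambda-|\phi_1|^{-2}\ge\Lambda-1>0.$$
It suffices to show that, for $\Lambda$ close to $1$, all nonconstant Fourier coefficients of $\chi\phi_1$, $\chi$ and $\chi\phi_3$ are nonpositive. These coefficients decay geometrically, so division by $\Lambda-1$ then yields the required multipliers.

Put $s=b+\gamma<1$, $r=b/s$ and $\rho=\gamma/(\gamma+2b)$. Then $\phi_1=(1-r\zeta)/(1-r)$, and $\chi$ has coefficients
$$\chi_0=\Lambda-\rho,\qquad\chi_k=-\rho r^{|k|}\quad(k\ne0).$$
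The claim is clear for $\chi$ and for $\chi\phi_1=\Lambda\phi_1-1/\bar\phi_1$. Since $1/\omega=\gamma\sum_{l\ge1}c^{l-1}\zeta^{-l}$, the coefficient of $\zeta^{-k}$ in $\chi\phi_3$ is
$$g_k=(1-b)\chi_k+b\gamma\sum_{l\ge1}c^{l-1}\chi_{k-l}.$$
It is negative for $k<0$. At $\Lambda=1$, the identity $1-cr=\gamma(1+b)/s$ gives
$$\frac{g_1}{b\rho}=b+\frac{sb}{1+b}-\frac{1-b}s<\frac{2b^2+2b-1}{1+b}\le0.$$
Thus $g_1<0$ for $\Lambda$ close to $1$. Finally, $\gamma\ge2-\tau=\tau(1-2b)\ge1-2b$, so $s\ge1-b$. Hence, for $k\ge1$,
$$g_{k+1}-cg_k=\gamma\Big(1-\frac{1-b}s\Big)\chi_k\le0.$$
By induction, $g_k\le0$ for all $k\ge1$. □

## 2. Main results

We begin with the convergence theorem.

**Theorem 2.1.** *Let $T$ be a $\lambda$-strict pseudocontraction on $C$, $S$ a Meir-Keeler contraction on $C$, $A:C\to H$ inverse $\kappa$-strongly monotone, and $B$ maximal monotone, with $\Omega\neq\emptyset$. Suppose that the members of $P\subset\{T,A,B\}$ are potential. Let $\{x_n\}$ satisfy (1.1), where*

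*(i) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\sum_n\mu_n<\infty$;*

*(ii) $\{\pi_n\}$ lies in a compact subset of $\mathcal R_P$, and $\tau_n\le\tau_*$ if $P=\{T,B\}$;*

*(iii) $|\pi_{n+1}-\pi_n|\to0$.*

*Then $\{x_n\}$ converges in norm to the unique point $\bar x$ with $\bar x=Proj_\Omega S\bar x$.*

*Proof.* Extend $G=I-T$ and $A$ to $H$ with the same constants, using the potential when there is one and Lemma 1.2 otherwise. The set $\Omega$ is the intersection of $C$ with the fixed point sets of the nonexpansive mappings $I-(1-\lambda)G$ and $J_\kappa(I-\kappa A)$, so it is closed and convex. Lemma 1.1, applied to $Proj_\Omega S$, provides $\bar x$.

Translate so that $\bar x=0$, and replace $A,B$ by $A-A0$, $B+A0$. This changes neither (1.1) nor the hypotheses. Now $G0=A0=0\in B0$ and $\langle S0,x\rangle\le0$ on $\Omega$.

Let $K$ be the closure of $\{(s\sigma_n,s\tau_n,\gamma_n):s_0\le s\le1,\ n\ge0\}$, where $s_0\in(0,1)$ is so small that $s_0\sigma_n\le1$ and $s_0\tau_n\le1$ for all $n$. Lemma 1.5 applies at every point of $K$. Below, $\epsilon$ and $M$ denote positive constants that may change from line to line.

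Step 1. *An estimate on long intervals.* Put
$$\begin{aligned}u_n^1&=(1-\beta_n)Gx_n,&w_n^1&=x_n-\tfrac{1-\lambda}2Gx_n,\\u_n^2&=h_nAz_n,&w_n^2&=z_n-\kappa Az_n,\\u_n^3&=z_n-u_n^2-w_n^3,&w_n^3&=J_{h_n}(z_n-u_n^2),\end{aligned}$$
and $s_n^1=1-\beta_n$, $s_n^2=s_n^3=h_n$. For each $i$, the pairs $(w_n^i,u_n^i/s_n^i)$ and $(0,0)$ lie in a fixed monotone set, which is cyclically monotone if $i\in P$. Hence every term of
$$D_n=\sum_i\big(\langle u_n^i,w_n^i\rangle+\|u_n^i\|^2\big)$$
is nonnegative. Write $u_n=(u_n^1,u_n^2,u_n^3)$, $d_n=\sum_iu_n^i$, $f_n=\alpha_n(x_n-Sx_n-u_n^1)$ and $\eta_n=\|f_n\|+\mu_n$. Since $z_n=x_n-u_n^1-f_n$, we have
$$x_{n+1}=x_n-\gamma_n(d_n+f_n)+O(\mu_n),\qquad w_n^i=x_n-\sum_{l<i}u_n^l-\frac{u_n^i}{2\theta_{i,n}}+O(\eta_n).\tag{2.1}$$
Expanding the square, we obtain
$$\begin{aligned}\|x_{n+1}\|^2-\|x_n\|^2\le{}&-\gamma_n\Big(2\sum_i\langle u_n^i,w_n^i\rangle+E_{\pi_n}(u_n)\Big)-2\gamma_n\langle f_n,x_n\rangle\\&+2\mu_n\|x_n\|+O(\eta_n\|u_n\|+\eta_n^2).\end{aligned}\tag{2.2}$$

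If $m_{ik}$ are the weights of $\psi_i$, then
$$\Phi=E(u)-2\operatorname{Re}\sum_{i,k}m_{ik}\,\bar u_i(1-\zeta^k)\Big(\xi_i-\frac{u_i}{2\theta_i}\Big).$$
Because $(1-\zeta)\xi_1=\gamma d$, the form multiplying $m_{ik}$ has coefficients that are trigonometric polynomials of size $O(|k|)$, continuous in $\pi$. By truncation and compactness, finitely many triples of multipliers, all with $m_{ik}=0$ for $|k|>k_0$, suffice to give (1.3) throughout $K$ with a common $\epsilon$.

Fix $N>2k_0$. Let $I_n=\{n,\dots,n+N-1\}$, and let $\partial I_n$ consist of its first $k_0$ and last $k_0$ elements. Apply (1.3) at $\pi_n$ to each coordinate of $\sum_{j\in I_n}u_j\zeta^{-j}$ in an orthonormal basis, and integrate over the circle.

By Parseval's identity, the $(i,k)$ term becomes a sum over $j\in I_n$. Its $j$th summand pairs $u_j^i$ with a linear combination of components of those $u_l$, $l\in I_n$, for which $l$ lies between $j$ and $j+k$. If $j+k\notin I_n$, only indices in $\partial I_n$ occur. If $j+k\in I_n$, then by (2.1) and (iii) the combination equals $w_j^i-w_{j+k}^i$, up to an error $o(1)\sum_{I_n}\|u_l\|+O(\sum_{I_n}\eta_l)$. Therefore
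$$\sum_{I_n}E_{\pi_n}(u_j)\ge\epsilon\sum_{I_n}\|u_j\|^2+2\sum_{i,k}m_{ik}X_{ik}-M\sum_{\partial I_n}D_j-\mathcal E_n,$$
where
$$X_{ik}=\sum_{j,\,j+k\in I_n}\frac{s_n^i}{s_j^i}\langle u_j^i,w_j^i-w_{j+k}^i\rangle,\qquad\mathcal E_n=o(1)\sum_{I_n}\|u_j\|^2+O\Big(\sum_{I_n}\|u_j\|\sum_{I_n}\eta_j\Big).$$
The cost of inserting the factors $s_n^i/s_j^i=1+o(1)$ is included in $\mathcal E_n$. The error bounds may depend on $N$, but $\epsilon$ and $M$ do not.

Monotonicity gives $X_{ik}+X_{i,-k}\ge0$, which suffices for $i\notin P$. For $i\in P$, close each maximal progression of step $k$ in $I_n$ into a cycle through $(0,0)$. Cyclic monotonicity then gives $X_{ik}\ge-2\sum_{\partial I_n}D_j$ for large $n$.

Now sum (2.2) over $I_n$. By (iii), replacing $\gamma_jE_{\pi_j}$ by $\gamma_nE_{\pi_n}$ costs $o(1)\|u_j\|^2$. Using Young's inequality and $\langle u_j^1,x_j\rangle=O(D_j)$, we obtain, for large $n$,
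$$\|x_{n+N}\|^2-\|x_n\|^2\le-\epsilon\sum_{I_n}D_j+M\sum_{\partial I_n}D_j+\sum_{I_n}g_j,\tag{2.3}$$
where $\epsilon$ and $M$ are independent of $N$, and
$$g_j=-2\alpha_j\gamma_j\langle x_j-Sx_j,x_j\rangle+M_N(\alpha_j^2+\mu_j)(1+\|x_j\|^2).$$

Step 2. *A Lyapunov sequence.* Fix $N$ with $2k_0M\le\epsilon N/2$, and put $\bar D_n=\sum_{I_n}D_j$. Any expression $\sum_{l=0}^{N-1}c_lb_{n+l}$ with $\sum_lc_l=0$ is the forward difference of a fixed linear combination of $b_n,\dots,b_{n+N-2}$. Apply this to
$$\sum_{\partial I_n}D_j-\frac{2k_0}N\bar D_n\qquad\text{and}\qquad\sum_{I_n}g_j-Ng_n.$$
By (2.3), we can add a fixed linear combination of the $D_j$ and $g_j$, $j\in I_n$, to $\sum_{I_n}\|x_j\|^2$ so that the resulting sequence $V_n$ satisfies
$$V_{n+1}\le V_n-\epsilon\bar D_n+Ng_n.\tag{2.4}$$
Since $\|x_{n+1}\|^2+D_n\le M\|x_n\|^2+o(1)$ and $g_n=o(1)(1+\|x_n\|^2)$, we also have
$$|V_n|\le M\|x_n\|^2+o(1),\qquad V_n\ge\|x_n\|^2-M\bar D_n-o(1)(1+\|x_n\|^2).\tag{2.5}$$
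Eliminating $\bar D_n$ gives, with $\varrho=1+\epsilon/M$,
$$V_{n+1}\le\varrho V_n-\frac{\varrho-1}2\|x_n\|^2+o(1).$$
Iterating this inequality and using the first part of (2.5), we find that
$$\|x_n\|^2=o(\varrho^n)\quad\Longrightarrow\quad V_n\ge\frac{\varrho-1}{2\varrho}\|x_n\|^2-o(1).\tag{2.6}$$

Step 3. *The hypothesis of (2.6) holds.* For $\pi\in K$, define on $H$
$$U_\pi=(1-\gamma)I+\gamma J_{2\kappa\tau}(I-2\kappa\tau A)\big(I-(1-\lambda)\sigma G\big).$$
These mappings are uniformly Lipschitz and fix $0$. By Lemma 1.3, $\|U_\pi x-U_{\pi'}x\|\le M|\pi-\pi'|\,\|x\|$.

Steps 1 and 2 apply to every orbit of $U_\pi$, for all $n\ge0$, with the same constants and without the terms $g_n$ and $o(1)$. Hence there is $L\ge1$, independent of $\pi$ and $x$, such that $\|U_\pi^nx\|^2=o(\varrho^n)$ implies
$$\|U_\pi^nx\|\le L\|x\|,\quad\forall n\ge0.\tag{2.7}$$

Let $K_0$ be the closed set of those $\pi\in K$ for which (2.7) holds for every $x$. Fix $m$ with $(L+1)^2<\varrho^m$. If $\pi\in K_0$ and $\pi'\in K$ is close to $\pi$, then $\|U_{\pi'}^mx\|\le(L+1)\|x\|$ for every $x$, and so $\pi'\in K_0$. Thus $K_0$ is also open in $K$. It contains the points with $\sigma,\tau\le1$, where $U_\pi$ is nonexpansive. Every point of $K$ is joined to such a point by a segment in $K$, so $K_0=K$.

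By (i) and (iii), $\|x_{n+m}-U_{\pi_n}^mx_n\|=o(1)(1+\|x_n\|)$. Hence $\|x_{n+m}\|+1\le(L+1)(\|x_n\|+1)$ for large $n$, and $\|x_n\|^2=o(\varrho^n)$.

Step 4. *Convergence.* For every $\delta>0$, Lemma 1.1 gives $Q<1$ with
$$\langle x-Sx,x\rangle\ge(1-Q)\|x\|^2-\langle S0,x\rangle\quad\text{for }x\in C,\ \|x\|\ge\delta.\tag{2.8}$$
By (2.4), (2.6) and (2.8), there is $R$ such that $V_{n+1}\le(1+M\mu_n)V_n$ whenever $n$ is large and $\|x_n\|\ge R$. When $\|x_n\|<R$, the number $V_{n+1}$ has a fixed upper bound. Since $\sum\mu_n<\infty$, both $\{V_n\}$ and $\{x_n\}$ are bounded.

Fix $\delta>0$. We claim that there is $b>0$ such that, for all large $n$ with $\|x_n\|\ge\delta$,
$$\max\{D_n,\langle x_n-Sx_n,x_n\rangle\}\ge b.$$
Otherwise some subsequence satisfies $\|x_n\|\ge\delta$, $D_n\to0$, $x_n\rightharpoonup\hat x\in C$ and $\limsup\langle x_n-Sx_n,x_n\rangle\le0$. Along it $u_n\to0$, so $z_n\rightharpoonup\hat x$ and $w_n^3\rightharpoonup\hat x$. The operators $G,A,B$ are maximal monotone, and Lemma 1.3 gives $G\hat x=A\hat x=0\in B\hat x$. Thus $\hat x\in\Omega$ and $\langle S0,\hat x\rangle\le0$, contradicting (2.8).

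By the claim and (2.4), there is $b'>0$ such that, for large $n$,
$$\|x_n\|\ge\delta\quad\Longrightarrow\quad V_{n+1}\le V_n-b'\alpha_n+M\mu_n.$$
Since $\sum\alpha_n=\infty$, we have $\|x_n\|<\delta$ infinitely often. At all large indices of this kind, (2.4) and (2.5) give $V_{n+1}\le2M\delta^2$, with $M$ independent of $\delta$. Hence $\limsup V_n\le2M\delta^2$. Letting $\delta\to0$ and using (2.6), we conclude that $x_n\to0$. □

For $P=\emptyset$, condition (iii) is unnecessary: $E$ is positive definite, so (2.2) gives (2.4) with $N=1$ and $V_n=\|x_n\|^2$. This covers the parameters of [5] under the condition $\limsup\gamma_n<1$, which the proof there uses through its Lemma 1.5.

The next result shows that the regions cannot be enlarged beyond their boundaries.

**Theorem 2.2.** *Fix $\lambda,\kappa$ and constant parameters $\beta,h,\gamma$ for which one of the inequalities defining $\mathcal R_P$ is strictly reversed. Let $\alpha_n\in[0,1)$ tend to zero. Then there is an instance of (1.1) with $C=H=\mathbb R^2$, $S=0$, $\mu_n=0$, $0\in\Omega$ and the members of $P$ potential, in which $\|x_n\|\to\infty$.*

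*Proof.* We prescribe the stages $R_1=\beta I+(1-\beta)T$, $R_2=I-hA$ and $R_3=J_h$, and identify $\mathbb R^2$ with $\mathbb C$. In each example $x_0=1$ and
$$x_{n+1}=\big(1-\gamma+\gamma(1-\alpha_n)\omega\big)x_n$$
for a scalar $\omega$. It suffices that no factor vanishes and $|1-\gamma+\gamma\omega|>1$.

If $\sigma\gamma>1$, take $R_2=R_3=I$ and $R_1=(1-2s)I$, where $s\in(1/\gamma,\sigma]$ avoids the countably many values that give a zero factor. The case $\tau\gamma>1$ is symmetric.

If $\sigma\tau>1$, let $R_3$ be the projection onto the real axis. For $i=1,2$, let $R_i=I-2\theta_i\Pi_i$, where $\Pi_i$ projects onto the line spanned by $(\epsilon/\sqrt{\theta_i},\sqrt{1-\epsilon^2/\theta_i})$. All three operators are potential, and for small $\epsilon$,
$$\omega=1+4\epsilon^2(\sqrt{\sigma\tau}-1)+o(\epsilon^2)>1.$$

In the remaining case, Lemma 1.4 gives a real $u\in L_P$ with $E(u)<0$. Let $R_j$ be multiplication by $\omega_j=1-\theta_j+\theta_j\exp(\mathrm i\epsilon u_j/\theta_j)$. These stages define admissible $T,A,B$, and $R_j=I$ for $j\in P$. We have $|\omega_j|^2=1-a_j|1-\omega_j|^2$ and $\omega_j=1+\mathrm i\epsilon u_j+O(\epsilon^2)$. For small $\epsilon$, the product $\omega=\omega_1\omega_2\omega_3$ therefore has positive real part, and
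$$|1-\gamma+\gamma\omega|^2=1-\gamma\epsilon^2E(u)+O(\epsilon^3)>1.\qquad\square$$

We now show that the constant $\tau_*$ is exact.

**Theorem 2.3.** *Fix $\lambda,\kappa,\beta$ and $h>(2+2/\sqrt3)\kappa$. There is $\epsilon_0>0$ with the following property. If $|\gamma-1/\tau|<\epsilon_0$ and $\{\alpha_n\}\subset[0,\epsilon_0]$, then some finite-dimensional instance of (1.1), with $C=H$, $S=0$, $\mu_n=0$, $0\in\Omega$ and $T,B$ potential, generates a nonconstant periodic sequence. If $\sigma\tau<1$, this happens at points of $\mathcal R_{\{T,B\}}$.*

*Proof.* Put $b=1-1/\tau$, so that $2b^2+2b>1$. For $t\in(0,1)$ and an integer $\ell\ge2$, let
$$p_j=-t\sum_{l=j}^{\ell}b^{l-j}(2b-b^{l+1})\quad(2\le j\le\ell),$$
and let $p_j=0$ for all other integers $j$. Let $r_j=b^j$ for $j\ge0$ and $r_j=0$ for $j<0$. Define
$$F_j=p_j-bp_{j+1}-r_{j+1},\qquad\Gamma_j=F_j+F_{-j}.$$
Then $\Gamma_0=-2b$, and $\Gamma_j-\Gamma_0\ge(1-t)b$ for $|j|\ge2$. As $t\to1$ and $\ell\to\infty$,
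$$\Gamma_{\pm1}-\Gamma_0=-bp_2-(1-b)^2\longrightarrow\frac{2b^2+2b-1}{1-b^2}>0.$$
Fix $t$ and $\ell$ that make this difference positive. Next fix a large integer $m>\ell$, and then change $p_0$ to a small positive number. Since $\{\Gamma_j\}$ is summable, we can arrange that $\tilde\Gamma_j=\sum_{l\in\mathbb Z}\Gamma_{j+lm}$ satisfies
$$\tilde\Gamma_0<0,\qquad\tilde\Gamma_0<\tilde\Gamma_j\quad(j\not\equiv0\bmod m).\tag{2.9}$$

Let $e_n$ be the standard basis of $H=\mathbb R^m$, indexed modulo $m$. With $c=1-\gamma$ and a small $\epsilon>0$, put
$$u_n=\epsilon\sum_jp_je_{n+j},\quad w_n=e_n-\frac{u_n}{2\sigma},\quad y_n=\frac{e_{n+1}-ce_n}\gamma,\quad v_n=-\epsilon\tau\sum_{j\ge0}c^je_{n+j}.$$
Let $C_1$ be the convex hull of $0$ and the $w_n$, and let $C_2$ be the convex hull of $0$ and the $y_n$.

We have $\langle u_n,w_n\rangle=\epsilon p_0+O(\epsilon^2)$, whereas $\langle u_n,w_l\rangle\le O(\epsilon^2)$ for $l\not\equiv n$. Hence $Proj_{C_1}e_n=w_n$ for small $\epsilon$. Also, $\langle v_n,y_l\rangle$ is negative for $l\equiv n-1$ and zero otherwise, so $Proj_{C_2}(y_n+v_n)=y_n$. Define
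$$T=I-\frac2{1-\lambda}(I-Proj_{C_1}),$$
and let $B$ be the normal cone operator of $C_2$. Both are potential.

To construct $A$, put $z_n=(1-\alpha_n)(e_n-u_n)$ and
$$R0=0,\qquad Rz_n=bz_n+(1-b)(y_n+v_n).$$
Suppose first that $\gamma=1/\tau$ and all $\alpha_n=0$. Then $Rz_n=e_{n+1}-\epsilon\sum_j(bp_j+r_j)e_{n+j}$, and so
$$\langle Rz_n,Rz_{n+j}\rangle-\langle z_n,z_{n+j}\rangle=\epsilon\tilde\Gamma_j+O(\epsilon^2).$$
By (2.9), we can fix $\epsilon$ so that $\|Rz_n\|<\|z_n\|$ for all $n$, and $\|Rz_n-Rz_l\|<\|z_n-z_l\|$ for $n\not\equiv l$. These inequalities persist for the stated $\gamma$ and $\alpha_n$ if $\epsilon_0$ is small. For $n\equiv l$ we have $Rz_n-Rz_l=b(z_n-z_l)$. Thus $R$ is well defined and nonexpansive.

Extend $R$ by Lemma 1.2 and put $A=(I-R)/(2\kappa)$. Then $0\in\Omega$ and $z_n-hAz_n=y_n+v_n$. Starting from $x_0=e_0$, process (1.1) gives $x_n=e_n$ for every $n$. □

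**Remark 2.4.** No linear example has an unstable eigenvalue at these parameters. Assume (1.2) and $\tau>1$, and let the stages $R_1,R_2,R_3$ be matrices, with $T$ and $B$ potential. Suppose $R_3R_2R_1x=\omega x$ for a complex unit vector $x$ and $\omega\ne0$. Put $g=\langle x-R_1x,x\rangle\ge0$. Then $\|R_1x\|\le1-(1-\sigma)g$, so
$$|\langle R_2R_1x,x\rangle+\tau-1|\le(\tau-1)g+\tau\|R_1x\|\le\tau.$$
Since $R_3$ is symmetric and $0\le R_3\le I$, we have $\langle R_2R_1x,x\rangle=t\omega$ with $t\ge1$. The disc above contains $0$, hence also $\omega$. As $\gamma\tau<1$, it follows that $|1-\gamma+\gamma\omega|\le1$.

**Example 2.5.** Condition (iii) cannot be omitted from Theorem 2.1, even if all three operators are potential. Let $\Pi_1,\Pi_2$ project onto the lines spanned by unit vectors $n_1,n_2\in\mathbb R^2$ with $\langle n_1,n_2\rangle=1/2$. Take $\lambda=\gamma_n=1/2$, $T=I-4\Pi_1$, $A=\Pi_2/\kappa$, $B=0$, $S=0$ and $\mu_n=0$. Let $(\sigma_n,\tau_n)$ alternate between $s(2,\frac12)$ and $s(\frac12,2)$. Both pairs satisfy (1.2) when $0<s<1$.

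For $s=1$ and $\alpha_n=0$, two consecutive steps have the matrix
$$-\frac1{16}\begin{pmatrix}11&12\\6&8\end{pmatrix}$$
in the basis $n_1,n_2$. Its negative has positive entries and column sums at least $17/16$. If $1-s$ and $\sup\alpha_n$ are small, the entries stay positive and the column sums stay above $33/32$. The sequence starting at $n_1$ is then unbounded.

Finally, we return to the question of removing the inner relaxation. The normal cone operator of $C$ is always potential, and its resolvent is $Proj_C$. Write $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}$. Taking $\beta_n=0$ and $P=\{A,B\}$ or $P=\{B\}$ in Theorem 2.1 gives the following result for every $\lambda<1$.

**Corollary 2.6.** *Let $T,S,A$ and $\{\alpha_n\}$ be as in Theorem 2.1, with $\Omega=Fix(T)\cap VI(C,A)\neq\emptyset$. Let $\gamma$ and $\tau=h/(2\kappa)$ belong to $(0,1-\lambda)$. Suppose that either $A$ is potential or*
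$$\tau+\gamma-2\tau\gamma<(1-\lambda)(1-\tau\gamma).$$
*Then, for every $x_0\in C$, the sequence defined by*
$$z_n=\alpha_nSx_n+(1-\alpha_n)Tx_n,\qquad x_{n+1}=(1-\gamma)x_n+\gamma Proj_C(z_n-hAz_n)$$
*converges in norm to the point $\bar x=Proj_\Omega S\bar x$.*
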